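# A Coding Theorem for Finite-State Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-state complexity $C(x)$ of a binary string is the least total size of a finite transducer and an input on which it writes $x$. We ask how closely such descriptions approach the ideal code length $-\log Q(x)$ of a hidden Markov source $Q$. Our main result concerns the worst case over sources with $(\log s)^a$ states, for any fixed $a\ge4$. There the best $s$-state transducer exceeds the entropy by $(\log s)^{-3+o(1)}$ bits per letter, whereas the best information-lossless $s$-state encoder exceeds it by $(\log s)^{-1+o(1)}$. For the standard encoding of transducers we also prove that $C(x)\le-\log Q(x)+o(n)$ for all strings of length $n$ and all sources with $n/(\log n)^{\omega(1)}$ transitions.

Keywords: finite transducers, descriptional complexity, coding theorem, hidden Markov sources, state-size hierarchy

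## 1 Introduction

The coding theorem of algorithmic information theory [11] connects descriptions with probability. If a computable distribution gives $x$ probability $Q(x)$, then $x$ has a program of length $-\log Q(x)+O(1)$. Thus many long ways of producing a string can be exchanged for one short way.

Calude, Salomaa and Roblot [3, 4] obtained a computable complexity measure by using finite transducers in place of Turing machines. They proved that minimal descriptions can require arbitrarily many states. The distributions that correspond to their model are the finite-state, or hidden Markov, sources. Such a source may produce a string along exponentially many paths, and a small transducer has no evident way of adding up their probabilities. Coding-theorem-like behaviour of transducers has been examined experimentally in [18].

The classical method is to cut the string into blocks. For a source with $d$ states, a machine with $s$ states then loses $O(\log d/\log s)$ bits per letter. Block arguments underlie the theory of finite-state encoders [19], and encoders and decompressing transducers are known to reach the same compression ratios in the limit [5]. A rate of the same order governs prediction from a window of $\log s$ letters [15]. For a fixed memoryless source, asymmetric numeral systems [6] lose only $O(1/s)$ bits per letter [9, 17]. Our concern is with bounds that hold uniformly over sources with hidden states.

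In our main result we determine the loss, up to factors polynomial in $\log\log s$, in the worst case over sources with $(\log s)^a$ states, $a\ge4$. It is $1/\log s$ for encoders, so blocks are essentially optimal for them. For transducers it is $1/\log^3s$.

This also gives information on the state-size hierarchy of [3]. For a suitable source with polylogarithmically many states, a typical string of length $n$ has complexity $-\log Q(x)+n/(\log n)^{3+o(1)}$ in the standard encoding. All its minimal descriptions use $2^{(\log n)^{1-o(1)}}$ states.

Finally, we consider large sources. Blocks give $C(x)\le-\log Q(x)+o(n)$ for sources with $n^{o(1)}$ states. We extend this inequality to sources with $n/(\log n)^{\omega(1)}$ transitions. It is false for sources of linear size.

Several ideas come from earlier work:

- The main construction is a random trellis, as in Viterbi and Omura [16], with a branching rate that depends on the path.
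- Recovering the cost of hidden choices is the purpose of bits-back coding [7].
- A loss proportional to the inverse square of the logarithm of a population size is familiar from Brunet and Derrida [2].
- Lemma 4.2 is a version of the disjointness bound of Babai, Frankl and Simon [1].
- Section 5 adapts a stopping argument of Hoza and Zuckerman [8].

## 2 Preliminaries

Strings are binary, logarithms are to base two, and $H$ denotes Shannon entropy.

A *transducer* $T$ has a finite set of states, one of which is the start state. For each state and input bit it has one transition, which writes a string. The output on input $p$ is $T(p)$, and
$$c_T(x)=\min\{|p|:T(p)=x\},$$
with $\min\emptyset=\infty$. Inputs that produce distinct strings of equal length are not prefixes of one another. Hence $\sum_{|x|=n}2^{-c_T(x)}\le1$.

We describe transducers by *nodes*. A node reads a fixed number $j\ge0$ of bits and, depending on them, writes a string and passes to another node. For $j\ge1$ it is implemented by a binary tree of states. Nodes with $j=0$ are absorbed into their incoming transitions. In our constructions they form no cycle and do not include the start node.

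We use the *standard encoding* $\sigma\mapsto T_\sigma$ of [3]. It lists the transitions, each by a field for its output and, except for self-loops, a field for its target. For each $j\ge1$ there are $2^{j-1}$ fields of either kind with length $2j$. An output $w$ takes $2|w|+2$ bits. Since $g=\sum_{j\ge1}2^{j-1}2^{-1.9j}<0.58$ satisfies $g(1+g)<1$, we have
$$\sum_\sigma 2^{-0.95|\sigma|}<\infty. \tag{1}$$

An *encoder* is a transducer that takes the string to be compressed as its input. It is required to be *information lossless* [19]: from any initial state, the output and the final state determine the input.

A *source* $Q$ is a finite automaton with a start state, in which each transition carries one letter and a positive probability. The probabilities leaving each state sum to one. We write $X^n$ for the first $n$ letters produced and $Q(x)$ for the probability that $X^{|x|}=x$. When the source starts in state $q$, we write $Q(x\mid q)$. Put $\ell(x)=-\log Q(x)$.

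Besides Pinsker's inequality, we use two facts on independent random variables $Y_1,\dots,Y_t$.

- *McDiarmid's inequality* [12]. If changing one argument changes $f$ by at most $D$, then $\Pr[|f(Y_1,\dots,Y_t)-\mathbb Ef|\ge y]\le2\exp(-2y^2/(tD^2))$.
- *The Kolmogorov–Rogozin inequality* [10, 14]. Suppose that each $Y_i$ is real and lies in any given interval of length $1/2$ with probability at most $1-\rho$. Then $\sum Y_i$ lies in any given interval of length $D\ge1$ with probability $O(D/\sqrt{\rho t})$.

## 3 Finite-state complexity and sources

The *finite-state complexity* of $x$ is
$$C(x)=\min\{|\sigma|+|p|:T_\sigma(p)=x\}.$$
A pair attaining the minimum is a *minimal description*. The identity transducer gives $C(x)\le|x|+8$.

The *redundancy* of a transducer $T$ for a source is
$$\limsup_{n\to\infty}\frac{\mathbb E\,c_T(X^n)-H(X^n)}{n}.$$
For an encoder, $c_T(X^n)$ is replaced by the length of its output on $X^n$.

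Let $R(s,d)$ be the supremum, over sources with at most $d$ states, of the infimum of the redundancies of transducers with at most $s$ states. Define $R_{\rm enc}(s,d)$ in the same way for encoders. Our main result is the following.

**Theorem 3.1.** *There is a constant $c>0$ such that, for all sufficiently large $s$ and all $d$ with $\log^4s\le d\le2^{c\sqrt{\log s}}$,*
$$\Omega\Big(\frac1{\log^3s\,\log\log s}\Big)\le R(s,d)\le O\Big(\frac{\log^4d}{\log^3s}\Big),$$
$$\Omega\Big(\frac1{\log s\,\log\log s}\Big)\le R_{\rm enc}(s,d)\le O\Big(\frac{\log d}{\log s}\Big).$$

The last upper bound is classical. For $u\in\{0,1\}^k$ put
$$\bar P(u)=\frac12\Big(2^{-k}+\frac1d\sum_qQ(u\mid q)\Big). \tag{2}$$
An encoder with fewer than $2^k$ states can replace each block $u$ by a prefix codeword of length $\lceil-\log\bar P(u)\rceil\le-\log Q(u\mid q)+\log d+2$, for every $q$. The entropy of a block given its initial source state is at most its entropy given the preceding letters. So the redundancy is at most $(\log d+2)/k$.

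The other three bounds are proved in Section 4. Both lower bounds use the following source.

**Example 3.1.** Let $L$ be a large power of two, let $[L]=\{1,\dots,L\}$, and put $m=2L\log L$. We regard a block of $m$ letters as a pair $(u,v)\in[L]^L\times[L]^L$ and write
$$\nu(u,v)=|\{i:u_i=v_i\}|.$$
The source $Q_L$ produces independent blocks. With probability $1/2$ a block is uniform. Otherwise the source chooses $i,a\in[L]$ uniformly, sets $u_i=v_i=a$, and fills the other coordinates uniformly. This takes $O(L^3\log L)$ states, and
$$Q_L(u,v)=2^{-m}\,\frac{1+\nu(u,v)}2. \tag{3}$$

Given the hidden choices, the letters are independent, and all but at most $2\log L$ letters per block are uniform. Hence a given word of length $K\ge10\log L$ occurs at a given position with probability at most $2^{-K/2}$. This remains true conditionally on all earlier letters.

## 4 The size of transducers for small sources

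### 4.1 The upper bound

**Theorem 4.1.** *Let $Q$ have $d$ states, let $k$ be sufficiently large, and suppose that $\lambda=\lceil\log(2dk^2)\rceil$ satisfies $\lambda^2\le k$. There are transducers $T_1,T_2$, with standard encodings of length $2^{O(k)}$, such that for all $n$ and all $x$ of length $n$,*
$$\mathbb E\,c_{T_1}(X^n)\le H(X^n)+O(n\lambda^4/k^3+k^3),$$
$$c_{T_2}(x)\le\ell(x)+O(n\lambda^2/k^2+k^2).$$

The transducer simulates the source using random tables fixed in advance. Reading a bit doubles the number of candidate computations, and writing a wrong letter eliminates a candidate. We keep the number of candidates large, but well below the number of states. For this the transducer needs to know the accumulated code length only to within $O(k)$ bits.

**Proof.** Put
$$r=\lfloor k/\lambda\rfloor,\qquad r'=\lfloor k/\lambda^2\rfloor,\qquad h=rr'.$$
In this proof a *block* has $k$ letters, a *group* has $r$ blocks, and a *segment* has $r'$ groups. We first treat one segment $x=u_1\cdots u_h$, with a fixed initial source state $q_0$.

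*Step 1: smoothing the source.* Let $P(u,q'\mid q)$ be the probability of producing the block $u$ while moving from $q$ to $q'$. With $\bar P$ as in (2) and $\epsilon=1/(2k^2)$, put
$$P'(u,q'\mid q)=(1-\epsilon)P(u,q'\mid q)+\epsilon\bar P(u)/d.$$
The resulting distribution $Q'$ on segments satisfies $Q'(x\mid q_0)\ge Q(x\mid q_0)/2$. Moreover,
$$2^{-\lambda}\le P'(u,q'\mid q)/\bar P(u)\le2^\lambda.$$

For a sequence of $t$ blocks $y=y_1\cdots y_t$ define
$$\Gamma_q(y)=\log\frac{Q'(y\mid q)}{\bar P(y_1)\cdots\bar P(y_t)}.$$
Expanding $Q'$ as a sum over paths gives the following properties.

- **(a)** Changing $q$, or one block of $y$, changes $\Gamma_q(y)$ by at most $2\lambda$.
- **(b)** $|\Gamma_q(yy')-\Gamma_q(y)-\Gamma_{q'}(y')|\le2\lambda$ for all states $q,q'$.
- **(c)** $|\Gamma_q(y)|\le2\lambda t$.

Let $\beta_t(q)=Q'(u_{t+1}\cdots u_h\mid q)$. For a sequence $q_0,\dots,q_h$ of states at the block boundaries, put
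$$I_t=\log\frac{\beta_t(q_t)}{\beta_0(q_0)}.$$
Then
$$I_{t+1}\le I_t+2k,\qquad I_i\le I_t+2\lambda\quad(i\le t). \tag{4}$$
The first inequality follows from $P'\ge2^{-k-1-\lambda}$. The second follows from $\beta_i(q_i)\le\max_q\beta_t(q)$ and (a).

*Step 2: estimating $I_t$ with little memory.* Under $Q'$, the blocks are independent given $q_0,\dots,q_h$. Let $\Gamma^{(j)}$ be the value of $\Gamma$ on the $j$th group, started in its initial state. Let $\bar\Gamma^{(j)}$ be its conditional expectation given the boundary states. This depends only on the $r+1$ boundary states of that group. Define
$$F_t=-\sum_{i\le t}\log\bar P(u_i)-\sum_{j\le t/r}\bar\Gamma^{(j)},$$
with every term rounded to a multiple of $k^{-2}$. By (b) and (c),
$$|I_t-F_t|\le2\lambda(1+r+r')+2+\Big|\sum_{j\le t/r}\big(\Gamma^{(j)}-\bar\Gamma^{(j)}\big)\Big|.$$
The first two terms total at most $3k$. We apply McDiarmid's inequality conditionally on the states, using (a) and $h\le k^2/\lambda^3$. The last term exceeds $5k$ with probability at most $2e^{-12\lambda}$.

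Now put $f_t=20k+\lceil\max_{0\le i\le t}F_i\rceil$. By (4) and a union bound, with $Q'$-probability at least $1-k^{-10}$,
$$12k\le f_t-I_t\le29k\qquad\text{for all }t. \tag{5}$$
On every path, $0\le f_{t+1}-f_t\le4k$.

The *record* at time $t$ consists of $t$, $F_t$, $f_t$ and the boundary states of the current group up to $q_t$. It can be updated from $(u_{t+1},q_{t+1})$. There are at most $d^{r+1}k^{O(1)}=2^{O(k)}$ records.

*Step 3: the transducer.* The start node reads one bit. On 0, the transducer copies the next $kh$ input bits one at a time and returns to the start node. On 1, it reads and stores a state $q_0$ and an integer $B\le3k^3$.

In the second case its subsequent nodes consist of a record and a *slot* in $\{0,1\}^{30k}$. Write $b_t=\min(f_t,B)$. The transducer reads $b_0$ bits and pads them to obtain the first slot.

For each node at a time $t<h$ we choose, independently and once and for all:

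- a pair $(u,q')$ with distribution $P'(\cdot\mid q_t)$, which determines the next record;
- a uniform slot for each string of length $b_{t+1}-b_t$.

The node reads $b_{t+1}-b_t$ bits, writes $u$, and moves to the next record and the selected slot. Nodes at time $h$ return to the start node. At most $B$ bits are read after $q_0$ and $B$. The standard encoding of this transducer has length $2^{O(k)}$.

*Step 4: producing a given segment.* Fix $x$ and take
$$B=\lceil-\log\beta_0(q_0)+6\log k\rceil.$$
A record now determines $I_t$. Call a record, or a node containing it, *admissible* if it satisfies the two inequalities in (5). Let $\pi(x)$ be the conditional $Q'$-probability, given $x$, that some record on the source path is inadmissible.

Give a node at time $t$ the weight $2^{I_t-b_t}$. Let $S_t$ be the set of nodes at time $t$ that can be reached with output $u_1\cdots u_t$, using admissible nodes only. Let $W_t$ be their total weight. Then $W_0=1$.

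Consider a node of $S_t$. If its table entry has $u=u_{t+1}$, its successors, counted with multiplicity, have total weight $Y=2^{I_{t+1}-b_t}$. Otherwise put $Y=0$. Since
$$\beta_t(q)=\sum_{q'}P'(u_{t+1},q'\mid q)\,\beta_{t+1}(q'),$$
the expectation of $Y$ is the weight of the node.

We also have $Y\le k^{-6}$. If $b_t=B$, this follows from $\beta_{t+1}\le1$. If $b_t=f_t$, then (4) and admissibility give $Y\le2^{-10k}$.

Thus
$$W_{t+1}=W_t+\xi_t-U_t-V_t.$$
Here $\xi_t=\sum Y-W_t$, the term $U_t$ is the weight of the inadmissible successors, and $V_t$ is the weight lost when admissible successors coincide. We bound the three terms in turn.

The tables at time $t$ are independent of all earlier tables. So the $\xi_t$ are martingale differences, and $\mathbb E\xi_t^2\le k^{-6}\,\mathbb EW_t\le k^{-6}$.

In expectation, weight passes from $q$ to $q'$ in the proportion $P'(u_{t+1},q'\mid q)\beta_{t+1}(q')/\beta_t(q)$. This is the transition probability of $Q'$ conditioned on $x$. Coincidences only remove weight. By induction, the expected weight on a record is at most the conditional probability of reaching it through admissible records. Hence $\mathbb E\sum_tU_t\le\pi(x)$.

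An admissible node has weight at least $2^{-29k}$, so there are at most $2^{29k}(W_t+\xi_t)$ admissible successors. Their slots are independent and uniform, which gives
$$\mathbb EV_t\le2^{-k}\,\mathbb E(W_t+\xi_t)^2\le2^{1-k}.$$
The last step uses $0\le W_t+\xi_t\le1+\sum_{i\le t}\xi_i$.

If $S_h$ is empty, then $|\sum\xi_t|\ge1/2$ or $\sum(U_t+V_t)\ge1/2$. The inequalities of Chebyshev and Markov yield
$$\Pr[S_h=\emptyset]\le5k^{-4}+2\pi(x). \tag{6}$$
If $S_h$ is nonempty, the transducer writes $x$ and returns to its start node on an input of length at most $-\log Q(x\mid q_0)+O(\lambda)$.

*Step 5: fixing the tables.* Under $Q(\cdot\mid q_0)$ the expectation of $\pi(x)$ is at most $2k^{-10}$. For each $q_0$ we can therefore fix tables that fail on a set of segments of probability $O(k^{-4})$. Those segments are copied, at an additional expected cost of $O(1)$.

Cut $X^n$ into segments, use the true source state as $q_0$ in each, and copy the final incomplete segment. The entropies of the segments given their initial states sum to at most $H(X^n)$. We lose $O(\lambda)$ bits per segment, and a segment has $\Omega(k^3/\lambda^3)$ letters. This gives $T_1$.

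For $T_2$, repeat the construction with $r'=1$. By (c), $|\Gamma^{(1)}-\bar\Gamma^{(1)}|\le4k$. So (5) holds on every path, and (6) is at most $1/2$ for every $x$. Take $kr+1$ independent sets of tables for each $q_0$. With positive probability, every segment succeeds in at least one set, and naming that set takes $O(\log k)$ bits.

For each segment choose the initial state that maximizes its probability. The product of these maxima is at least the probability of the whole string. We lose $O(\lambda)$ bits per $kr=\Omega(k^2/\lambda)$ letters. ∎

Taking $k$ to be a small constant multiple of $\log s$ proves the upper bound on $R(s,d)$. The same choice with $n$ in place of $s$ makes the encodings shorter than $\sqrt n$ and gives the following.

**Corollary 4.1.** *There is a constant $c>0$ such that, for all large $n$ and every source with $d\le2^{c\sqrt{\log n}}$ states,*
$$\mathbb E\,C(X^n)\le H(X^n)+O\Big(n\,\frac{\log^4(d\log n)}{\log^3n}\Big),$$
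*and every $x$ of length $n$ satisfies*
$$C(x)\le\ell(x)+O\Big(n\,\frac{\log^2(d\log n)}{\log^2n}\Big).$$

### 4.2 The lower bound for transducers

We now work with the source $Q_L$. A *rectangle* is a set $A\times B$ with $A,B\subseteq[L]^L$. It is *large* if $|A|,|B|\ge2^{-L/100}L^L$.

**Lemma 4.2.** *In a large rectangle, at least a fraction $1/100$ of the pairs satisfy $\nu(u,v)\ge1$.*

**Proof.** Suppose not. Choose $u^1,\dots,u^L\in A$ and $v\in B$ independently and uniformly.

Let $p_i$ be the distribution of $u^1_i$, and let $\tau_i$ be its total variation distance from the uniform distribution. Subadditivity of entropy and Pinsker's inequality give $\sum_i\tau_i\le L/10$. The number $D_i$ of distinct values among $u_i^1,\dots,u_i^L$ satisfies
$$\mathbb ED_i\ge(1-1/e)\sum_a\min(1,Lp_i(a))=(1-1/e)L(1-\tau_i).$$
Hence $\sum_i\mathbb ED_i\ge L^2/2$.

Let $J=\{j:\nu(u^j,v)=0\}$. Each $j$ is missing from $J$ with probability below $1/100$, so $H(J)\le0.09L$. Given $J$ and all the $u^j$, at least $D_i-(L-|J|)$ values are excluded for $v_i$. Using $\log(L-t)\le\log L-t/L$ for $0\le t<L$, we obtain
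$$H(v)=H(v\mid u^1,\dots,u^L)\le0.09L+L\log L-\frac L2+\frac L{100}.$$
This contradicts $H(v)\ge L\log L-L/100$. ∎

The *positions* of a transducer are its initial configuration and the occurrences of letters in its transition outputs. Let $N$ be their number. For a nonempty word $y$, let $\kappa(a,y,a')$ be the least number of input bits needed to continue from just after position $a$ and write $y$, with the last letter at position $a'$.

For fixed $a$ and $|y|$ the corresponding inputs are distinct and prefix-free. Therefore
$$\sum_{|y|=t}\ \sum_{a'}2^{-\kappa(a,y,a')}\le1. \tag{7}$$
Put $c^*(y)=\min_{a,a'}\kappa(a,y,a')$. Then
$$c^*\le c_T,\qquad c^*(yy')\ge c^*(y)+c^*(y'),\qquad \sum_{|y|=t}2^{-c^*(y)}\le N. \tag{8}$$

**Lemma 4.3.** *There are constants $\gamma>0$ and $k_0$ with the following property. If $k_0\le k\le L/1000$ and a transducer has $N\le2^k$ positions, then for the source $Q_L$ and all $n$,*
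$$\mathbb E\,2^{(\ell(X^n)-c^*(X^n))/2}\le2^{\,2k-\gamma n/(k^2m)}.$$

The idea is that an efficient computation must keep its input length within $O(k)$ of the ideal code length. By Lemma 4.2, the difference fluctuates like a random walk. Keeping it in this range costs a constant number of bits every $O(k^2)$ blocks.

**Proof.** Let $M=140Ak^3$, where $A$ is a large absolute integer constant. We first show that a string $X$ of $M$ blocks satisfies
$$\Pr[c^*(X)\le\ell(X)+2k]\le2^{-3k}. \tag{9}$$

A *type* is a tuple $(a,i,a',j,a'')$ of three positions and two nonnegative integers. Its *cost* is $i+j$, and its rectangle is
$$\{u:\kappa(a,u,a')=i\}\times\{v:\kappa(a',v,a'')=j\}.$$
Call a string of $M$ blocks *regular* if:

1. every run $y$ of consecutive blocks satisfies $c^*(y)\ge\ell(y)-6k$;
2. every type of cost at most $2m$ whose rectangle contains one of the blocks has a large rectangle;
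3. at least $M/8$ blocks have $\nu=0$.

Each condition fails with probability at most $2^{-4k}$. For the first, (8) gives the bound $M^2N2^{-6k}$. For the second, (3) gives the bound $MN^3(2m+1)^2(L+1)2^{-L/100}$. For the third, the blocks independently have $\nu=0$ with probability $(1-1/L)^L/2>1/6$.

Suppose that $x$ is regular and $c^*(x)\le\ell(x)+2k$. An optimal computation assigns a type to each block. The last position of each type is the first position of the next, and the costs sum to $c^*(x)$.

Let $z_t$ be the cost of the $t$th type minus the value of $\ell$ on the $t$th block. Apply condition 1 to a run of blocks and to the runs before and after it. This gives
$$-6k\le\sum_{t\in J}z_t\le14k\qquad\text{for every interval }J. \tag{10}$$
In particular every cost is at most $2m$, so all the rectangles are large.

Now fix any sequence of $M$ types with large rectangles. Choose the blocks independently and uniformly from these rectangles. We claim that condition 3 and (10) hold together with probability at most $2^{-7k}$. Call a rectangle *mixed* if at least a fraction $2^{-40}$ of its pairs have $\nu=0$.

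If fewer than $M/20$ of the rectangles are mixed, condition 3 requires $\nu=0$ in at least $M/20$ of the others. This has probability at most $2^M2^{-40M/20}=2^{-M}$.

Otherwise there are $7k$ disjoint intervals, each containing $Ak^2$ mixed rectangles. By (3), $z_t$ is a constant plus $\log(1+\nu)$. In a mixed rectangle this logarithm is zero with probability at least $2^{-40}$. By Lemma 4.2 it is at least one with probability at least $1/100$. Condition on the blocks in the other rectangles and apply the Kolmogorov–Rogozin inequality. For large $A$, each of the intervals satisfies (10) with probability at most $1/2$. The intervals are independent, so the claim follows.

By (7), the sum of $2^{-\text{total cost}}$ over all consistent sequences of types, and all choices of blocks from their rectangles, is at most $N$. Each string $x$ under consideration has $Q_L(x)\le2^{2k}2^{-c^*(x)}$. Their total probability is therefore at most $2^{2k}N2^{-7k}\le2^{-4k}$. Adding the irregular strings proves (9).

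From (8), (9) and the Cauchy–Schwarz inequality,
$$\mathbb E\,2^{(\ell(X)-c^*(X))/2}\le2^{-k}+\sqrt{N2^{-3k}}\le2^{1-k}.$$
Cut $X^n$ into independent pieces of $M$ blocks and a remainder. By (8), the required expectation is at most $2^{(1-k)\lfloor n/(Mm)\rfloor}\sqrt N$. This proves the lemma. ∎

To pass from positions to states we must deal with long outputs. Given an $s$-state transducer $T$ and $K\ge2$, replace each transition whose output $w$ has length at least $K$ by a private copying routine. The routine writes $a$ on reading $1a$, and exits to the old target on reading $0$.

Call the result $T^{[K]}$. It has at most $2sK+1$ positions, and it simulates each use of a replaced transition with at most $3|w|$ extra input bits.

**Proof of the lower bound on $R(s,d)$.** Take $K=\lceil10\log s\rceil$ and $k=\lceil\log(2sK+1)\rceil$. Let $L$ be the least power of two with $L\ge1000k$. For large $s$, the source $Q_L$ has fewer than $\log^4s$ states.

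By Example 3.1, the expected number of letters of $X^n$ covered by occurrences of the replaced outputs is at most
$$n\sum_w|w|2^{-|w|/2}\le n/s.$$
Apply Lemma 4.3 to $T^{[K]}$ and use Jensen's inequality. We obtain
$$\mathbb E\,c_T(X^n)\ge H(X^n)+\frac{2\gamma n}{k^2m}-4k-\frac{3n}s.$$
Since $k^2m=O(\log^3s\,\log\log s)$, the bound follows. ∎

### 4.3 The lower bound for encoders

The next proposition completes the proof of Theorem 3.1.

**Proposition 4.4.** *If $\log s\le L/1000$, then every information-lossless encoder with $s$ states has redundancy at least $1/(40m)$ for $Q_L$.*

**Proof.** We use the matrix form of Kraft's inequality; compare [13]. Let $G(z,z')$ be the sum of $2^{-|w|}$ over the transitions from $z$ to $z'$, where $w$ is the output. By losslessness, the entries of $G^t$ grow at most linearly in $t$.

For $\theta>1$ the vector $\phi=\sum_{t\ge0}\theta^{-t}G^t\mathbf1$ is therefore finite and positive, and $G\phi\le\theta\phi$. The weights $2^{-|w|}\phi(z')/(\theta\phi(z))$ leaving each state sum to at most one. So they define a subprobability distribution on the half-blocks read from that state.

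Apply Gibbs' inequality to each half-block. The terms involving $\phi$ telescope, and $\theta$ may be taken arbitrarily close to one. Hence, up to $o(n)$, the expected output length is at least the sum of the entropies of the half-blocks, each conditioned on the encoder state before it.

The first half $u$ of a block is uniform and independent of that state. Let $Z$ be the state before the second half $v$, and let $p_i$ be the conditional distribution of $u_i$ given $Z$. By (3), the conditional density of $v$ with respect to the uniform distribution is $(1+\sum_ip_i(v_i))/2$. Its variance under the uniform distribution is
$$\frac1{4L}\sum_i\sum_a\Big(p_i(a)-\frac1L\Big)^2\le\frac1{2L}\sum_i\big(\log L-H(p_i)\big),$$
by Pinsker's inequality.

The $u_i$ are independent, so the last sum has expectation at most $H(Z)\le\log s$. The relative entropy of a density is at most twice its variance. Thus $H(v\mid Z)\ge L\log L-1/1000$, and asymptotically the encoder writes at least $m-1/1000$ bits per block.

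On the other hand, the event $\nu=0$ shows that a block is at total variation distance at least $1/8$ from uniform. By Pinsker's inequality its entropy is at most $m-1/32$. ∎

### 4.4 Minimal descriptions

In a minimal description the transducer may depend on the string. The exponential bound of Lemma 4.3 allows for this.

**Theorem 4.5.** *Let $L$ be the least power of two with $L\ge2000\log n$, and let $X$ be a string of length $n$ produced by $Q_L$. With probability $1-o(1)$,*
$$\Omega\Big(\frac n{\log^3n\,\log\log n}\Big)\le C(X)-\ell(X)\le\frac{n(\log\log n)^5}{\log^3n},$$
*and every minimal description of $X$ has $2^{\Omega(\log n/(\log\log n)^3)}$ states.*

**Proof.** Put $\Delta=C(X)-\ell(X)$. By (1), $\mathbb E2^{-\Delta}=O(1)$, so the negative part of $\Delta$ has bounded expectation. The upper bound now follows from Corollary 4.1 and Markov's inequality.

Let $K=\lceil6\log n\rceil$. For a transducer $T_\sigma$ with $s\le n+8$ states, put $k=\lceil\log(2sK+1)\rceil\le2\log n$. Let $c^*_\sigma$ be the function $c^*$ of $T_\sigma^{[K]}$.

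By Markov's inequality, (1) and Lemma 4.3, with probability $1-O(1/n)$ all such $\sigma$ satisfy
$$c_{T_\sigma}(X)\ge\ell(X)-0.95|\sigma|-\log n, \tag{11}$$
$$c_\sigma^*(X)\ge\ell(X)+\frac{2\gamma n}{k^2m}-4k-2|\sigma|-2\log n. \tag{12}$$
By Example 3.1, with probability at least $1-1/n$ no word of length $K$ has two disjoint occurrences in $X$.

Assume these events, and let $(\sigma,p)$ be a minimal description. Each replaced transition is used at most once, so $c_\sigma^*(X)\le|p|+2|\sigma|$. From (11) we get $|\sigma|\le20(\Delta+\log n)$. Substituting in (12) gives
$$\frac{2\gamma n}{k^2m}\le61\Delta+O(\log n).$$
Since $m=O(\log n\log\log n)$ and $k\le2\log n$, this proves the lower bound on $\Delta$.

Combined with the upper bound on $\Delta$, the same inequality gives $k=\Omega(\log n/(\log\log n)^3)$. Finally, $\log s=k-O(\log\log n)$. ∎

For individual strings the two sides do not meet. Corollary 4.1 gives the exponent two, and Theorem 4.5 excludes exponents above three.

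**Open problem 1.** What is the largest value of $C(x)-\ell(x)$ over strings of length $n$ and sources with polylogarithmically many states?

## 5 Large sources

Theorem 4.1 needs a transducer much larger than the source. If we ask only for a vanishing loss per letter, a transducer of nearly the same size is enough.

**Theorem 5.1.** *Let $Q$ have $E$ transitions, let $w\ge2$ be an integer, and put $\Lambda=w+\lceil\log E\rceil$. There is a transducer $T$, with standard encoding of length at most $E\,2^w\Lambda^{O(1)}$, such that every string $x$ satisfies*
$$c_T(x)\le\ell(x)+O\Big(|x|\,\frac{\log\Lambda}w+\Lambda\Big).$$

**Proof.** We first drive the source by fair bits. Let $b=2\Lambda$. At each state, assign to each transition of probability $p$ an interval of $\lceil p(2^b-E)\rceil$ strings of length $b$. These intervals can be chosen disjoint.

Let $\mathcal A$ be the automaton that reads $b$ bits and then performs the selected transition. It fails if no transition is selected. While reading, it records the depth and either the choice already determined or a prefix that straddles an endpoint of an interval. So $\mathcal A$ has $O(Eb)$ states. On fair bits, each transition keeps at least a fraction $1-2^{-\Lambda}$ of its probability.

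A *task* consists of a state $a$ of $\mathcal A$, a word $y$ of length at most $\Lambda^2$, and a source state $q$. Its *value* $\beta$ is the probability that $\mathcal A$, started in $a$, next writes $y$ and is then in $q$. There are $2^{O(\Lambda^2)}$ tasks.

As fair bits are read, the value of the remaining task is a martingale. It at most doubles in one step, and it ends at zero or one within $b\Lambda^2$ steps. There are two cases for a task of positive value.

- If $\beta\ge2^{-w}$, a random string completes the task with probability at least $2^{-w}$.
- If $\beta<2^{-w}$, stop when the value first reaches $2^w\beta$. It is then below $2^{w+1}\beta$. By optional stopping, this happens with probability at least $2^{-w-1}$.

By a union bound there is a list of $O(2^w\Lambda^2)$ strings of length $b\Lambda^2$ with the following property. For every task of positive value, some prefix of a listed string completes the task or multiplies its value by at least $2^w$.

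The nodes of $T$ are the states of $\mathcal A$. A node reads an index into the list and a prefix length, and simulates $\mathcal A$ on that prefix. This takes $w+O(\log\Lambda)$ input bits. A task of value $\beta>0$ is completed in at most $1+w^{-1}\log(1/\beta)$ such moves. The standard encoding of $T$ has the stated length.

Let $|x|=n$ and $Q(x)>0$. Cut $x$ into $j=\lceil n/\Lambda^2\rceil$ pieces of length at most $\Lambda^2$. There are at most $E^j$ choices of the source states at their ends. For one of these choices the product of the task values is at least $E^{-j}(1-2^{-\Lambda})^nQ(x)$. Therefore
$$c_T(x)\le\Big(1+O\Big(\frac{\log\Lambda}w\Big)\Big)\Big(\ell(x)+O\Big(\frac n\Lambda+\Lambda\Big)\Big).$$
This proves the claim when $\ell(x)\le n$ and $w\ge\log\Lambda$. An initial bit that selects the identity transducer covers the remaining cases. ∎

**Corollary 5.1.** *For all sufficiently large $n$, every source $Q$ with $E\le n/2$ transitions and every $x$ of length $n$ satisfy*
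$$C(x)\le-\log Q(x)+O\Big(\frac{n\log\log n}{\log(n/E)}\Big).$$

**Proof.** Let $A$ be a large constant. If $n/E\le\log^An$, use $C(x)\le n+8$. Otherwise apply Theorem 5.1 with $w=\lfloor\frac12\log(n/E)\rfloor$. The standard encoding then has length at most $n/\log n$. ∎

The error is $o(n)$ whenever $E\le n/(\log n)^{\omega(1)}$. This cannot extend to $E=n+1$. A source of that size can give probability one to any chosen string of length $n$, and by (1) some such strings have $C(x)\ge n-O(1)$.

## 6 Conclusion

Finite-state complexity satisfies a coding theorem with sublinear error for sources of nearly linear size. For sources of polylogarithmic size, the worst expected error is $n/(\log n)^{3+o(1)}$. In particular, no uniform error bound $n^{1-\varepsilon}$ is possible. Encoders and transducers reach the same compression ratios in the limit, but in this worst-case setting they approach them at different rates.

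For a fixed loss $\eta$ per letter, Theorem 5.1 enlarges a source with $E$ transitions by a factor $(\log E)^{O(1/\eta)}$ when $E$ is large. We do not know whether this factor must grow with $E$.

**Open problem 2.** For each $\eta>0$, does every source with $E$ transitions admit a transducer with $O_\eta(E)$ states and redundancy at most $\eta$?
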